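# Strong Convergence of Viscosity Iterations with Unbounded Memory and Delays for a Finite Family of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many accretive operators with a common zero which satisfy the range condition in a reflexive, strictly convex Banach space with uniformly Gâteaux differentiable norm. We study viscosity iterations in which each iterate is a convex combination of starting points and of resolvent values of any age. Suppose that the resolvent parameters are bounded away from zero and that every operator is used regularly, in a sense that places no bound on delays. Then the iteration converges strongly whenever one explicit scalar sequence tends to zero. For two or more operators this condition is also necessary for convergence on all problems. As consequences we obtain the exact condition on the viscosity and relaxation coefficients in the iteration of Hu and Wang and, for nonincreasing viscosity coefficients and relaxation coefficients bounded away from one, the exact growth of delays that it tolerates.

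## 1. Introduction

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, $\Lambda=\{1,\dots,N\}$, and $J$ is the normalized duality mapping. A *$k$-contraction* is a mapping $f:C\to C$ with Lipschitz constant $k<1$. For an accretive operator $A_i$ we write $J^i_r=(I+rA_i)^{-1}$ for its resolvent and $\mathcal N(A_i)$ for its set of zeros. Under the *range condition*

$$\mathrm{cl}(D(A_i))\subset C\subset\bigcap_{r>0}R(I+rA_i),\qquad i\in\Lambda, \tag{1.1}$$

$J_r^i$ is a nonexpansive self-mapping of $C$ with fixed point set $\mathcal N(A_i)$. The problem is to approximate the point $v\in F:=\bigcap_i\mathcal N(A_i)$ for which

$$\langle v-f(v),J(v-p)\rangle\le0,\qquad p\in F. \tag{VI}$$

For one operator and constant $f\equiv u$, the standard method is Halpern's iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n, \tag{1.2}$$

with the conditions

(C1) $\alpha_n\to0$,

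(C2) $\sum_n\alpha_n=\infty$.

Kim and Xu [11] needed further summability conditions on the parameters. Aoyama and Toyoda [1] showed that (C1), (C2) and $\inf r_n>0$ suffice in a uniformly convex space with uniformly Gâteaux differentiable norm. In [2] they extended this to strongly nonexpansive sequences, with applications to families of mappings in uniformly convex spaces.

Zegeye and Shahzad [18] treated finite families by averaging the resolvents. In 2009, Hu and Wang [10] considered

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big), \tag{1.3}$$

where $S_r=a_0I+\sum_{i\in\Lambda}a_iJ^i_r$ and the weights $a_i>0$ have sum one. Their Theorem 3.3 gives $x_n\to v$ in a strictly convex space with uniformly Gâteaux differentiable norm. It assumes the fixed point property of $C$, (C1), (C2) and

$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad r_n\to r>0. \tag{1.4}$$

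In (1.3), all resolvents are evaluated at the current point. If they are computed by separate processors, only outdated values may be available. Bounded delays have been treated in finite dimensions [7] and in Hilbert spaces [4]. Unbounded delays have been treated for maximum-norm contractions [3], for weak convergence in Hilbert spaces with step sizes adapted to the delays [9], and for proximal gradient methods in Euclidean spaces [13]. Iterations with general memory go back to Mann [12]; see [5] for a Hilbert space theory.

We consider the following scheme. *Let $\{w_n\}\subset C$ be a bounded sequence of starting points, let $\alpha_n\in[0,1)$ and $r_{i,n}>0$, and put*

$$x_n=b_nw_n+\sum_{m<n}\sum_{i\in\Lambda}p^i_{nm}\,J^i_{r_{i,m}}y_m,\qquad y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad n\ge1, \tag{1.5}$$

*where, for each $n$, the coefficients $b_n$ and $p^i_{nm}$ are nonnegative and have sum one.*

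Let $P_i=(p^i_{nm})$, with zero entries for $m\ge n$. Let $K=\sum_iP_i$ and $\mathbf 1=(1,1,\dots)$. Our conditions are:

(H1) $\rho:=\inf_{i,n}r_{i,n}>0$;

(H2) for each $i\in\Lambda$ there is $L\geq 1$ such that $\limsup_n\big((K-P_i)^L\mathbf 1\big)_n<1$;

(H3) $\sigma_n\to0$, where
$$\sigma_n=b_n+\sum_{m<n}K_{nm}\big((1-\alpha_m)\sigma_m+\alpha_m^2\big). \tag{1.6}$$

Two comments explain their scope.

(i) Earlier iterates $x_m$ may also appear in the convex combination, since they can be eliminated by substitution. In particular, (1.3) is a case of (1.5), with $w_n=x_1$ and with the zero operator $A_0$ on $C$ added to the family.

(ii) Trace $x_n$ back at random through the terms from which it is built. Condition (H2) says that, with probability bounded away from zero for large $n$, a resolvent of $A_i$ or a starting point is met within $L$ steps. It counts nested evaluations, not elapsed time. It holds with $L=1$ for (1.3), whatever delays are inserted.

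We work in a reflexive, strictly convex space with uniformly Gâteaux differentiable norm, and assume (1.1) and $F\ne\emptyset$. Remark 3.2 relates this setting to that of [10]. Our results go beyond the earlier ones in three respects.

(1) Under (H1) and (H2), condition (H3) implies $x_n\to v$. For $N\ge2$ it is necessary for convergence on all problems, already in the Euclidean plane (Theorem 3.3). Condition (H2) cannot be weakened independently of $\{\alpha_n\}$ (Theorem 3.4).

(2) For (1.3) itself, $r_n\to r$ is relaxed to $\inf r_n>0$. Conditions (C1), (C2) and the restrictions on $\beta_n$ are replaced by (H3), which is exact for $N\ge2$ (Corollary 3.5).

(3) For $\alpha_n\downarrow0$, $\sup\beta_n<1$ and $\inf r_n>0$, we determine which nondecreasing lower bounds on the indices of outdated values guarantee convergence of (1.3) (Corollary 3.6). For $\alpha_n=(n+1)^{-a}$ with $a>0$, all delays up to $n^b$, $0\le b<1$, are tolerated exactly when $a+b\le1$. The sufficient condition also applies to directed networks (Corollary 3.7).

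To our knowledge, the criterion in (1) and the delay threshold in (3) are new even in Hilbert spaces.

## 2. Preliminaries and Lemmas

In this section $E$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable. The last property implies that $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. The Bregman distance

$$\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle$$

is continuous and nonnegative. By strict convexity it vanishes only when $x=y$. Its nonnegativity can be written as

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

For a convex combination $z=\sum_jt_jz_j$ we have

$$\|z\|^2+\sum_jt_j\phi(z_j,z)=\sum_jt_j\|z_j\|^2. \tag{2.2}$$

**Lemma 2.1.** *For $u\in E$ and $R,\varepsilon>0$ there is $M>0$ such that*
$$|\langle u,Jx-Jy\rangle|\le\varepsilon+M\phi(x,y)\qquad\text{whenever }\|x\|,\|y\|\le R.$$

*Proof.* For real $t$,
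$$0\le\phi(x+tu,y)=\phi(x,y)+\phi(x+tu,x)+2t\langle u,Jx-Jy\rangle .$$
There is $t_0>0$, independent of $x$, such that
$$\phi(x+tu,x)\le2t\langle u,J(x+tu)-Jx\rangle\le2t_0\varepsilon\qquad\text{for }t=\pm t_0.$$
Take $M=1/(2t_0)$. ∎

The next result is due to Reich [14] and to Takahashi and Ueda [17]. We recall the proof in the form needed here.

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive with a fixed point, and let $u\in C$. As $t\downarrow 0$, the solution of $z_t=tu+(1-t)Tz_t$ converges to the unique $q\in\mathrm{Fix}(T)$ satisfying*
$$\langle u-q,J(p-q)\rangle\le0,\qquad p\in\mathrm{Fix}(T). \tag{2.3}$$
*The mapping $u\mapsto q$ is nonexpansive.*

*Proof.* For $p\in\mathrm{Fix}(T)$, the equation for $z_t$ gives
$$\|z_t-p\|^2\le\langle u-p,J(z_t-p)\rangle. \tag{2.4}$$
Thus $\{z_t\}$ is bounded and $z_t-Tz_t\to0$.

Let $t_n\to0$ and let LIM be a Banach limit. The minimizers of $\mathrm{LIM}\|z_{t_n}-\cdot\|^2$ on $C$ form a nonempty closed convex $T$-invariant set. Its unique point $q$ nearest to a given fixed point is fixed by $T$. Compare $q$ with $q+\lambda(u-q)$, use (2.1), and let $\lambda\downarrow0$. This gives $\mathrm{LIM}\langle u-q,J(z_{t_n}-q)\rangle\le0$. By (2.4), a subsequence of $\{z_{t_n}\}$ converges to $q$, and $q$ satisfies (2.3).

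If $q,q'$ satisfy (2.3) for $u,u'$, then $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$. This yields uniqueness, convergence of the whole net, and nonexpansiveness. ∎

**Lemma 2.3.** *Let $A$ be accretive and satisfy the range condition. Let $p\in\mathcal N(A)$, $x\in C$ and $r\ge\rho>0$. Then:*

(i) $\phi(x-p,J_rx-p)\le\|x-p\|^2-\|J_rx-p\|^2$;

(ii) $\|x-J_\rho x\|\le2\|x-J_rx\|$;

(iii) *if $\Sigma\subset C$ is relatively compact, so is $\{J_rz:r\ge\rho,\ z\in\Sigma\}$.*

*Proof.* Part (i) restates $\langle x-J_rx,J(J_rx-p)\rangle\ge0$. For $0<r'\le r$, the resolvent identity
$$J_rx=J_{r'}\Big(\frac{r'}rx+\Big(1-\frac{r'}r\Big)J_rx\Big)$$
gives $\|J_rx-J_{r'}x\|\le(1-r'/r)\|x-J_rx\|$. This proves (ii) and the continuity of $r\mapsto J_rx$.

With $t=\rho/r$, the point $z_t=tx+(1-t)J_rx$ satisfies $z_t=tx+(1-t)J_\rho z_t$. By Lemma 2.2, $J_rx=J_\rho z_t$ converges as $r\to\infty$. Hence (iii) holds for finite $\Sigma$. Since the resolvents are nonexpansive, it holds for totally bounded $\Sigma$. ∎

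A *mean* on a set $\Gamma$ is a positive linear functional $\mu$ on $\ell^\infty(\Gamma)$ with $\mu(\mathbf 1)=1$. We identify it with a Radon probability measure on the Stone–Čech compactification $\beta\Gamma$, and write $E_\mu$ for the Bochner space $L^2(\beta\Gamma,\mu;E)$. A function $z:\Gamma\to E$ with relatively compact range extends continuously to $\beta\Gamma$. It therefore defines an element of $E_\mu$, with $\|z\|_\mu^2=\mu(\|z(\cdot)\|^2)$.

**Lemma 2.4.** *The space $E_\mu$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable. Its duality mapping satisfies*
$$\langle h,Jz\rangle=\int\langle h(\omega),Jz(\omega)\rangle\,d\mu(\omega).$$

*Proof.* Reflexivity is classical [6, Chapter IV]. Strict convexity follows by integrating the strictly convex function $\|\cdot\|^2$. Fix $h\in E_\mu$. For $\|z\|_\mu\le1$ and $|t|\le1$,
$$0\le\|z+th\|_\mu^2-\|z\|_\mu^2-2t\int\langle h,Jz\rangle\,d\mu\le2|t|\int|\langle h,J(z+th)-Jz\rangle|\,d\mu .$$
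It suffices to show that the last integral tends to zero with $t$, uniformly in $z$.

The set $U=\{\omega:\|z(\omega)\|>R\}$ has measure at most $R^{-2}$. Its contribution is at most $(2+\|h\|_\mu)\|h1_U\|_\mu$, which is uniformly small for large $R$. Off $U$, the integrand is at most
$$\sup_{\|x\|\le R}|\langle h(\omega),J(x+th(\omega))-Jx\rangle|.$$
This bound does not depend on $z$, tends to zero pointwise, and is dominated by $\|h(\omega)\|(2R+\|h(\omega)\|)$. Dominated convergence completes the proof. ∎

Products and inequalities of real sequences are understood termwise. Put
$$K_\alpha c=K((1-\alpha)c),\qquad G=\sum_{j\ge0}K_\alpha^j,\qquad s=Gb .$$
Each entry of $G$ is a finite sum, because $K$ is strictly lower triangular. The sequence $s$ is what (1.5) produces when $E=\mathbb R$, $A_i=0$, $f=0$ and $w_n=1$.

**Lemma 2.5.**

(i) *If $c\le K_\alpha c+d$, then $c\le Gd$, and likewise for equalities. Moreover,*
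$$s+GK\alpha=\mathbf 1,\qquad\sigma=s+GK(\alpha^2).$$

(ii) *If $s_n\to0$, then $b_n\to0$ and every column of $K$ and of $GK$ tends to zero. Consequently $Kc_0\subset c_0$, and*
$$\limsup_n\,(GK(\alpha c))_n\le\limsup_nc_n\qquad\text{for bounded }c\ge0.$$
*In particular, under* (C1), *condition* (H3) *is equivalent to $s_n\to0$.*

(iii) *Under* (H3) *there is $\alpha'$ with $0\le\alpha'\le\alpha$ such that $\alpha'$, $GK(\alpha-\alpha')$ and the sequence $s'$ associated with $\alpha'$ all tend to zero.*

*Proof.* (i) Iterate the inequality. For the identities, use $\mathbf 1=K_\alpha\mathbf 1+b+K\alpha$ and (1.6).

(ii) From $s=b+K_\alpha s$ we get $s\ge b$. Induction on $n$ also gives $s_n>0$ and $G_{nm}s_m\le s_n$. Thus, for fixed $m$ and $n>m$,
$$(1-\alpha_m)K_{nm}\le(1-\alpha_m)(GK)_{nm}=G_{nm}\le s_n/s_m\longrightarrow0 .$$
The consequences follow from $K\mathbf 1\le\mathbf 1$ and $GK\alpha\le\mathbf 1$.

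(iii) We use the usual diagonal argument for statistical convergence. Choose $1=n_1<n_2<\cdots$ with $\sigma_n\le j^{-2}$ for $n\ge n_j$. Put $\alpha'_m=\min\{\alpha_m,1/j\}$ for $n_j\le m<n_{j+1}$. If $n_j\le n<n_{j+1}$, then $\alpha_m-\alpha_m'\le j\alpha_m^2$ for all $m<n$. Hence
$$(GK(\alpha-\alpha'))_n\le j\sigma_n\le1/j .$$
Finally, $s'-s=K_\alpha(s'-s)+K((\alpha-\alpha')s')$ and $0\le s'\le\mathbf 1$. Therefore $s'\le s+GK(\alpha-\alpha')$. ∎

## 3. Main Results

The following assumptions are in force in this section.

(i) $E$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.

(ii) The operators $A_i$ are accretive and satisfy (1.1), $F\ne\emptyset$, and $f:C\to C$ is a $k$-contraction.

By (2.2) and Lemma 2.3(i), $F$ is the fixed point set of $N^{-1}\sum_iJ_1^i$. Lemma 2.2 therefore gives a nonexpansive retraction $Q:C\to F$, characterized by (2.3). The fixed point $v$ of $Q\circ f$ is the unique solution of (VI).

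We first treat a constant $f$. Step 1 below extends the Banach limit inequality of Shioji and Takahashi [15]. The shift is replaced by $K$, and Lemma 2.2 is applied in a space of sequences. No asymptotic regularity of $\{x_n\}$ is needed.

**Theorem 3.1.** *Let $f\equiv u\in C$. Assume* (H1), (H2), $\alpha_n\to0$ *and $s_n\to0$. Then the sequence* (1.5) *converges strongly to $Qu$.*

*Proof.* After a translation, $Qu=0$. Thus $0\in F$ and
$$\langle u,Jp\rangle\le0,\qquad p\in F. \tag{3.1}$$
Choose $R>0$ bounding $\|u\|$ and all $\|w_n\|$, and let $B=\{x\in C:\|x\|\le R\}$. The resolvents leave $B$ invariant. So $x_n,y_n\in B$ and $y_n-x_n\to0$.

Write $T^i_m=J^i_{r_{i,m}}$. For a sequence $z$ in $B$, put
$$(Wz)_n=\sum_{m,i}p^i_{nm}T^i_mz_m\in B .$$
For two such sequences, convexity gives
$$\|(Wz)_n-(Wz')_n\|^2\le\sum_mK_{nm}\|z_m-z_m'\|^2. \tag{3.2}$$
If $w\in B$ and $\xi=b_nw+(Wz)_n$, then (2.2) and Lemma 2.3(i) give
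$$\|\xi\|^2+\sum_{m,i}p^i_{nm}\big[\phi(z_m,T^i_mz_m)+\phi(T^i_mz_m,\xi)\big]\le R^2b_n+\sum_mK_{nm}\|z_m\|^2. \tag{3.3}$$
Since $x_n=b_nw_n+(Wy)_n$, Lemma 2.5(ii) and (3.2) show that
$$x_n-(Wx)_n\to0. \tag{3.4}$$
Put $g_n=\langle u,Jx_n\rangle$ and $\hat g_n=\langle u,Jy_n\rangle$. Then $g-\hat g\in c_0$.

*Step 1. If a mean $\mu$ on $\mathbb N$ vanishes on $c_0$ and satisfies $\mu\circ K=\mu$, then $\mu(g)\le0$.*

Let $Z_0$ be the convex set of sequences in $B$ with relatively compact range, and let $Z$ be its closure in $E_\mu$. The closed convex hull of a compact set is compact, so Lemma 2.3(iii) gives $WZ_0\subset Z_0$. By (3.2) and the invariance of $\mu$, $W$ induces a nonexpansive self-mapping of $Z$. It fixes $0$. We claim that every fixed point of $W$ in $Z$ takes values in $F$ almost everywhere.

On the set of triples $(n,i,m)$ with $m<n$, define a mean $\nu$ by
$$\nu(c)=\mu\Big(n\mapsto\sum_{m,i}p^i_{nm}c(n,i,m)\Big).$$
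For $z\in Z_0$, define three functions of $(n,i,m)$ with relatively compact range:
$$\Theta_1z=z_m,\qquad\Theta_2z=T^i_mz_m,\qquad\Theta_3z=(Wz)_n .$$
By the invariance of $\mu$, each $\Theta_j$ is nonexpansive from $Z_0$ to $E_\nu$, and so extends to $Z$. Apply $\mu$ to (3.3) with $w=0$. By Lemma 2.4,
$$\phi_\nu(\Theta_1z,\Theta_2z)+\phi_\nu(\Theta_2z,\Theta_3z)\le\|z\|_\mu^2-\|Wz\|_\mu^2,$$
where $\phi_\nu$ is the Bregman distance of $E_\nu$. By continuity this holds on all of $Z$. Since $E_\nu$ is strictly convex, the continuous function
$$\mathcal E(z)=2\|z-Wz\|_\mu+4\|\Theta_1z-\Theta_2z\|_\nu+4\|\Theta_2z-\Theta_3z\|_\nu$$
vanishes at every fixed point of $W$.

Fix $i\in\Lambda$ and let $\psi(x)=\|x-J^i_\rho x\|$. This function is $2$-Lipschitz and is at most $2R$ on $B$. For $z\in Z_0$, put $c_n=\psi(z_n)$ and
$$d_n=\sum_{m,j}p^j_{nm}\big(\|z_m-T^j_mz_m\|+\|T^j_mz_m-(Wz)_n\|\big).$$
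Averaging the inequalities $c_n\le c_m+2\|z_n-z_m\|$ gives
$$c_n\le2Rb_n+(Kc)_n+2\|z_n-(Wz)_n\|+2d_n .$$
Lemma 2.3(ii) gives $P_ic\le2d$. Hence $c\le(K-P_i)c+h$, where
$$h_n=2Rb_n+2\|z_n-(Wz)_n\|+4d_n,\qquad\mu(h)\le\mathcal E(z).$$
Iterating, $c\le2R(K-P_i)^l\mathbf 1+\sum_{j<l}K^jh$. Therefore
$$\int\psi(z)\,d\mu\le2R\,\theta_l+l\,\mathcal E(z),\qquad\theta_l:=\limsup_n\big((K-P_i)^l\mathbf 1\big)_n. \tag{3.5}$$
This inequality also extends to $Z$ by continuity.

The nonnegative matrix $K-P_i$ preserves $c_0$, so $\theta_{l+l'}\le\theta_l\theta_{l'}$. By (H2), $\inf_l\theta_l=0$. If $z$ is a fixed point of $W$, (3.5) now gives $\psi(z)=0$ almost everywhere. Since $i$ was arbitrary, the claim follows.

Let $0<\lambda\le1$, and regard $\lambda u$ as a constant element of $Z_0$. By the claim, (3.1) and Lemma 2.4, $\langle\lambda u,Jz\rangle\le0$ for every fixed point $z$ of $W$. Lemma 2.2, applied in $E_\mu$, shows that the solutions of
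$$z^t=t\lambda u+(1-t)Wz^t$$
tend to $0$ as $t\downarrow0$.

For $z\in Z_0$ let $\Phi(z)=\mu(n\mapsto\|x_n-z_n\|^2)$. By (3.4) and (3.2), $\Phi(Wz)\le\Phi(z)$. So the set
$$\{z\in Z_0:\Phi(z)\le\Phi(\lambda u)\}$$
is convex, is invariant under $W$, and contains $\lambda u$. By the contraction principle its closure contains every $z^t$, and hence contains $0$. Since $\Phi^{1/2}$ is $1$-Lipschitz for $\|\cdot\|_\mu$, we obtain $\Phi(0)\le\Phi(\lambda u)$. By (2.1),
$$\mu\big(n\mapsto\langle u,J(x_n-\lambda u)\rangle\big)\le0 .$$
Letting $\lambda\downarrow0$ gives $\mu(g)\le0$.

*Step 2. For each $\varepsilon>0$ there is $L\geq1$ such that*
$$\limsup_n\frac1L\sum_{l=0}^{L-1}(K^lg)_n<\varepsilon. \tag{3.6}$$

Suppose not. For each $L$ there is a free ultrafilter $\mathcal U_L$ on $\mathbb N$ such that
$$\mu_L(c)=\lim_{n\to\mathcal U_L}\frac1L\sum_{l=0}^{L-1}(K^lc)_n$$
satisfies $\mu_L(g)\ge\varepsilon$. We have $Kc_0\subset c_0$ and $\mathbf 1-K^l\mathbf 1=\sum_{j<l}K^jb\in c_0$. So $\mu_L$ is a mean vanishing on $c_0$. Also $|\mu_L(Kc-c)|\le2\|c\|_\infty/L$. A weak\* cluster point of $\{\mu_L\}$ contradicts Step 1.

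*Step 3. A termwise bound for $\hat g$.*

Fix $\varepsilon>0$ and take $L$ as in (3.6). Put
$$\Delta_n=\sum_{m,i}p^i_{nm}\big[\phi(y_m,T^i_my_m)+\phi(T^i_my_m,x_n)\big],\qquad H=\sum_{l=0}^{L-1}K^l\Delta .$$
Two applications of Lemma 2.1, with tolerance $\varepsilon/(2L)$, give $M>0$ such that for all $n,i,m$,
$$g_n\le\hat g_m+\frac\varepsilon L+M\big[\phi(y_m,T^i_my_m)+\phi(T^i_my_m,x_n)\big].$$
Multiply by $p^i_{nm}$ and sum. Since $b$ and $g-\hat g$ lie in $c_0$,
$$g\le Kg+\frac\varepsilon L\mathbf 1+M\Delta+o(1),$$
where $o(1)$ denotes a sequence in $c_0$. Iteration gives
$$g\le K^lg+\varepsilon\mathbf 1+MH+o(1),\qquad0\le l<L .$$
Averaging over $l$ and using (3.6), we obtain
$$\hat g_n\le3\varepsilon+MH_n\qquad\text{for all large }n. \tag{3.7}$$

*Step 4. Convergence.*

Let $e_n=\|x_n\|^2$. By (2.1), $\|y_m\|^2\le(1-\alpha_m)e_m+2\alpha_m\hat g_m$. Apply (3.3) with $z=y$ and $w=w_n$ to get
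$$e\le K_\alpha e+R^2b+2K(\alpha\hat g)-\Delta. \tag{3.8}$$
The number $\kappa=(1-\sup_n\alpha_n)^{-1}$ is finite, and $K\le\kappa K_\alpha$ entrywise. Since $GK_\alpha^l\le G$,
$$GKH=\sum_{l=1}^LGK^l\Delta\le L\kappa^L\,G\Delta. \tag{3.9}$$
Let $\eta=(2ML\kappa^L)^{-1}$. Eventually $\alpha_n\le\eta$. So (3.7) gives
$$\alpha\hat g\le3\varepsilon\alpha+\eta MH+c$$
for some finitely supported $c\ge0$. By (3.8), (3.9) and Lemma 2.5(i),
$$
\begin{aligned}
e&\le R^2s+6\varepsilon\,GK\alpha+2\eta M\,GKH+2GKc-G\Delta\\
&\le R^2s+6\varepsilon\mathbf 1+2GKc .
\end{aligned}
$$
By Lemma 2.5(ii), $\limsup e_n\le6\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to0$. ∎

*Remark 3.2.* Hu and Wang assume the fixed point property of $C$ in place of reflexivity. The proof of their Theorem 3.1, however, minimizes a convex function over $C$, which calls for a compactness assumption of the kind made here.

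In their situation, our argument needs only the conclusion of that theorem, namely that $z_t=tx+(1-t)S_rz_t$ converges to the point $Qx$ given by (2.3), for each $x\in C$. Indeed, suppose that $r_{i,n}\to r$ and $P_i\mathbf 1=a_iK\mathbf 1$ for all $i$. For a constant sequence $z\in B$ we then have $(Wz)_n\to S_rz$. Hence $\Phi(S_rz)\le\Phi(z)$, and the sublevel set argument in $B$ gives $\Phi(0)=\Phi(Q(\lambda u))\le\Phi(\lambda u)$. This replaces Step 1. The remaining steps, and the sufficiency proof below, do not use reflexivity.

**Theorem 3.3.**

(a) *Under* (H1), (H2) *and* (H3), *the sequence* (1.5) *converges strongly to the solution $v$ of* (VI).

(b) *Let $N\ge2$ and fix the coefficients of* (1.5). *Suppose that $x_n\to v$ for all choices of the operators, the contraction and the bounded starting points when $E=C$ is the Euclidean plane. Then* (H3) *holds.*

*Proof.* (a) We adapt Suzuki's comparison of viscosity and Halpern iterations [16]. Choose $R$ with
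$$R\ge\sup_n\|w_n-v\|,\qquad R\ge\frac{\|f(v)-v\|}{1-k}.$$
The set $\{x\in C:\|x-v\|\le R\}$ is invariant under $f$ and under all resolvents. It therefore contains every $x_n$.

Take $\alpha'$ from Lemma 2.5(iii). Let $x_n',y_n'$ be generated by (1.5) with $\alpha'$ in place of $\alpha$ and with the constant $u=f(v)$ in place of $f$. These points lie in the same set, and Theorem 3.1 gives $x_n'\to Qu=v$. We have
$$y_m-y_m'=(1-\alpha_m)(x_m-x_m')+\alpha_m(f(x_m)-f(v))+(\alpha_m-\alpha_m')(u-x_m').$$
Put $d_n=\|x_n-x_n'\|$ and $c_n=\|x_n-v\|$. Since the resolvents are nonexpansive,
$$d\le K_\alpha d+kK(\alpha c)+2RK(\alpha-\alpha').$$
Hence $d\le kGK(\alpha c)+2RGK(\alpha-\alpha')$. By Lemma 2.5,
$$\limsup c_n=\limsup d_n\le k\limsup c_n<\infty .$$
Thus $c_n\to0$.

(b) First take all $A_i=0$, $f=0$ and $w_n=(1,0)$. Then $v=0$ and $x_n=(s_n,0)$, so $s_n\to0$.

Next fix $i\in\Lambda$, an index $j\ne i$, and $\eta>0$. Let $A_i$ and $A_j$ be the normal cone operators of the half-planes
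$$\{\xi_1+\xi_2\le\eta\}\qquad\text{and}\qquad\{\xi_2\le0\},$$
respectively. Their resolvents are the orthogonal projections onto these sets. Let the other operators be zero, and take $f\equiv(0,1)$ and $w_n=0$. Then $v=0$.

The resolvent of $A_i$ lowers the first coordinate of $y_m$ by
$$d_m=\tfrac12\max\{y_m^{(1)}+y_m^{(2)}-\eta,\,0\}.$$
The other resolvents leave that coordinate unchanged. So $t_n=-x_n^{(1)}$ satisfies $t=K_\alpha t+P_id$, and therefore $GP_id=t\in c_0$.

Since $x_m\to0$, we have $y_m^{(1)}+y_m^{(2)}-\alpha_m\to0$. For large $m$ this gives $\alpha_m\le2\eta+2d_m$, and hence $\alpha_m^2\le2\eta\alpha_m+2d_m$. By Lemma 2.5(i) and (ii),
$$\limsup_n\,(GP_i(\alpha^2))_n\le2\eta .$$
As $\eta$ was arbitrary, $GP_i(\alpha^2)\in c_0$. Summing over $i$ gives $\sigma=s+GK(\alpha^2)\in c_0$. ∎

The next result shows in what sense (H2) is necessary.

**Theorem 3.4.** *Suppose that* (C1) *and* (H3) *hold and that* (H2) *fails. Then there is a sequence $\tilde\alpha\ge\alpha$ in $[0,1)$, again satisfying* (C1) *and* (H3), *for which* (1.5) *does not converge to $v$ on some problem in $E=C=\mathbb R$.*

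*Proof.* Let (H2) fail for $i$, and put $V=K-P_i$. Choose $0=n_0<n_1<\cdots$ with $(V^{j^2}\mathbf 1)_{n_j}\ge1-1/j$ for $j\geq1$. Set
$$\tilde\alpha_m=\max\{\alpha_m,1/(j+1)\},\qquad n_{j-1}<m\le n_j .$$
Then $\tilde\alpha_n\to0$ and $\tilde s\le s$. By Lemma 2.5(ii), (H3) holds for $\tilde\alpha$.

Take $A_i=I$, all other operators zero, $f\equiv1$ and $w_n=0$. Then $v=0$, $0\le x_n\le1$ and $x\ge Vy$. With $t=1/(j+1)$, we have $y_m\ge t+(1-t)x_m$ for $m\le n_j$. Since $V^l\mathbf 1\le\mathbf 1$, induction on $l$ gives
$$x_n\ge\big(1-(1-t)^l\big)(V^l\mathbf 1)_n,\qquad n\le n_j .$$
Taking $l=j^2$ shows that $x_{n_j}\to1$. ∎

We now return to the iteration of Hu and Wang. In the next two corollaries, $a_0,\dots,a_N>0$ have sum one and $J^0_r=I$.

**Corollary 3.5.** *Let $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $\inf r_n>0$. Put $\gamma_n=(1-\beta_n)\alpha_n$. The sequence* (1.3) *converges strongly to $v$ if*
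$$\sum_n\gamma_n=\infty\qquad\text{and}\qquad\lim_{n\to\infty}\sum_{m<n}\alpha_m\gamma_m\prod_{m<l<n}(1-\gamma_l)=0. \tag{3.10}$$
*For $N\ge2$, condition* (3.10) *is necessary for convergence to $v$ on all problems. Under* (C1) *it reduces to $\sum_n(1-\beta_n)\alpha_n=\infty$.*

*Proof.* Written in the form (1.5), the iteration has $P_i=a_iK$. So (H2) holds with $L=1$.

By (1.6), $\sigma$ is obtained by running the scheme on $\mathbb R$ from $1$, with every resolvent replaced by the identity and $f(x_m)$ replaced by $\alpha_m$. Thus
$$\sigma_1=1,\qquad\sigma_{n+1}=(1-\gamma_n)\sigma_n+\gamma_n\alpha_n,$$
and (H3) is equivalent to (3.10). Sufficiency follows from Theorem 3.3(a).

For necessity, use the proof of Theorem 3.3(b) with $i=1$ and $j=2$. It keeps $A_0=0$, and this one choice suffices because $P_1=a_1K$. The last assertion follows from Lemma 2.5(ii). ∎

To describe delays, let $\tau:\mathbb N\to\mathbb N$ be nondecreasing, with $\tau(n)\le n$ and $\tau(n)\to\infty$. It is the oldest index that may be used at time $n$. As is customary for asynchronous methods [3, 13], divide time into epochs:
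$$n_1=1,\qquad n_{j+1}=\min\{n:\tau(n)>n_j\}.$$

**Corollary 3.6.** *Let $\alpha_n\in[0,1)$ be nonincreasing with limit zero, let $0\le\beta_n\le\beta<1$, and let $\inf r_n>0$. For $x_1\in C$ and indices $\tau(n)\le\tau_i(n)\le n$, define*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\sum_{i=0}^Na_iJ^i_{r_{\tau_i(n)}}y_{\tau_i(n)},\qquad y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n .$$
*Then $x_n\to v$ for all problems and all such indices if and only if*
$$\sum_j\alpha_{n_j}=\infty. \tag{3.11}$$

*Proof.* In the form (1.5) we have $P_i\mathbf 1=a_iK\mathbf 1$, so (H2) holds. By Theorem 3.3(a) and Lemma 2.5(ii), $s_n\to0$ is sufficient for convergence. It is also necessary, since $s$ is itself a run of the scheme with $v=0$. Here $s_1=1$ and
$$s_{n+1}=\beta_ns_n+(1-\beta_n)\sum_ia_i(1-\alpha_{\tau_i(n)})s_{\tau_i(n)} .$$

Let $M_n=\max\{s_m:\tau(n)\le m\le n\}$. Then
$$s_{n+1}\le\big(1-(1-\beta)\alpha_n\big)M_n, \tag{3.12}$$
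so $M_n$ is nonincreasing. Every $m\in[\tau(n_{j+1}),n_{j+1}]$ satisfies $n_j\le m-1<n_{j+1}$. Hence
$$M_{n_{j+1}}\le\big(1-(1-\beta)\alpha_{n_{j+1}}\big)M_{n_j}.$$
Thus (3.11) implies $s_n\to0$.

Conversely, take $\tau_i=\tau$ for all $i$, and let $m_j=\min_{n\le n_j}s_n>0$. For $j\ge2$ and $n_j\le n<n_{j+1}$ we have $n_{j-1}<\tau(n)\le n_j$. Therefore
$$s_{n+1}\ge\min\{s_n,(1-\alpha_{n_{j-1}})m_j\}.$$
It follows that $m_{j+1}\ge(1-\alpha_{n_{j-1}})m_j$. If (3.11) fails, then $\inf s_n>0$. ∎

In the last corollary there is no central iterate, and agent $i$ uses only the operator $A_i$. For distributed methods without a viscosity term in finite dimensions, see [8].

**Corollary 3.7.** *Let $\Lambda$ be the vertex set of a strongly connected directed graph containing all loops. Let $(c_{ij}(t))$, $t\ge1$, be row-stochastic matrices with $c_{ij}(t)\ge\delta>0$ on every edge $(i,j)$. For $x^i_1\in C$ and $\tau(t)\le\tau_{ij}(t)\le t$, put*
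$$z^i_t=\sum_jc_{ij}(t)\,x^j_{\tau_{ij}(t)},\qquad x^i_{t+1}=J^i_{r_{i,t}}\big(\alpha_tf(z^i_t)+(1-\alpha_t)z^i_t\big).$$
*Suppose that $\inf r_{i,t}>0$ and that $\alpha_t\in[0,1)$ is nonincreasing, tends to zero and satisfies* (3.11). *Then $x^i_t\to v$ for every $i$.*

*Proof.* Give $z^i_t$ the index $(t-1)N+i$. The resulting sequence has the form (1.5), in which the terms with $\tau_{ij}(t)=1$ make up $b_nw_n$.

Fix $i$, and suppose that a path of length $l\ge1$ leads from agent $a$ to $i$. We claim that $(K-P_i)^l\mathbf 1\le1-\delta^l$ at every index of agent $a$. The term belonging to the first edge of the path has weight at least $\delta$. Either it is absent from $K-P_i$, which is always the case for $l=1$, or it leads to an index of the next agent on the path. The claim follows by induction on $l$. Hence (H2) holds with $L=N$.

In the scalar run that defines $s$, let $M_t$ be the maximum of $x^j_m$ over $j\in\Lambda$ and $\tau(t)\le m\le t$. Then $z^i_t\le M_t$ and $x^i_{t+1}\le(1-\alpha_t)M_t$. The argument following (3.12) gives $M_t\to0$, so (H3) holds. Theorem 3.3(a) gives $z^i_t\to v$. Since the resolvents are nonexpansive and fix $v$, also $x^i_t\to v$. ∎

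*Remark 3.8.*

(i) Let $\alpha_n=(n+1)^{-a}$ with $a>0$, and let $\tau(n)=\max\{1,n-\lfloor n^b\rfloor\}$ with $0\le b<1$. Then $n_{j+1}-n_j$ is of order $n_j^b$. So (3.11) is equivalent to $\sum n^{-a-b}=\infty$, that is, to $a+b\le1$.

(ii) Every $\tau$ as above is tolerated by a suitable $\{\alpha_n\}$: take $\alpha_n=1/(j+1)$ for $n_j\le n<n_{j+1}$. For $\tau(n)=\lceil n/2\rceil$ one may take $\alpha_n=1/\log(n+2)$. The coefficients $\beta_n$ and $r_n$ need no adjustment to the delays.

(iii) We do not claim that (H1) is optimal. Theorem 3.4 also leaves open whether (H2) can be relaxed for a particular sequence $\{\alpha_n\}$.
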